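# When Deepest Regression Ignores Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bias of the deepest regression under a given contamination, in the semiparametric model with a linear conditional median and a continuous, suitably dominated density. With an intercept and at least two regressors, its influence function is zero almost everywhere, unless every univariate marginal of the density on the regression hyperplane is partly of Cauchy type. Apart from that exception, a small enough fraction of outliers causes exactly no bias if they stay away from the hyperplane on one side and their regressors are close enough to almost any given point. For gaussian regressors and independent errors this extends to every fraction below the breakdown value $\frac13$. There, a cluster with large residuals of one sign at a large Mahalanobis distance $r$ is ignored up to a radius of $r/2-O(r^{-1}\log r)$. The constant $\frac12$ is sharp, and the sampling error remains $O(\sqrt{p/n})$. We also obtain the influence function in simple regression, which differs from the published formula.

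*AMS subject classifications:* 62F35, 62J05.

*Key words and phrases:* contamination bias, influence function, leverage points, regression depth.

## 1. INTRODUCTION

Consider a response $y$ and a vector $x$ of $p-1\ge1$ regressors, and put $w=(x^t,1)^t$. A fit $\theta\in\mathbb R^p$ predicts $y$ by $w^t\theta$. Rousseeuw and Hubert [14] rate a fit by how much mass obstructs its rotation into a vertical position.

**Definition 1.** For a distribution $P$ of $(x,y)$, let
$$\operatorname{rdepth}(\theta,P)=\inf_u P\big((y-w^t\theta)\,u^tw\le0\big),$$
where $u\in\mathbb R^p$ ranges over the *admissible* vectors, those with $P(u^tw=0)=0$. The *deepest regression* (DR) maximizes this quantity over $\theta$.

The hyperplane $\{x:u^tw=0\}$ is the hinge of the rotation. Van Aelst and Rousseeuw [15] use a strict inequality in Definition 1, and our arguments apply to both versions.

As in [15], the good data follow a distribution $H$ with a strictly positive density $h$ and a conditional median of the form $w^t\tilde\theta$. By equivariance we take $\tilde\theta=0$, so from now on $y$ is the residual from the true fit. Throughout we assume that
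$$h\text{ is continuous}\quad\text{and}\quad\int|w|\sup_yh(x,y)\,dx<\infty, \tag{1}$$
where $|\cdot|$ is the euclidean norm. The errors may be skewed and heteroscedastic. Elliptical distributions with a positive, continuous, decreasing generator satisfy (1) without any moment condition. For a contaminating distribution $G$ we write $H_\varepsilon=(1-\varepsilon)H+\varepsilon G$.

Van Aelst and Rousseeuw [15] proved that the DR is Fisher-consistent with breakdown value $\frac13$, and gave a formula for its influence function at bivariate elliptical distributions. Its limit distribution is in Bai and He [3]. Later work on its bias concerns the worst $G$. Adrover, Maronna and Yohai [1] found the maximum bias for elliptical regressors and a known intercept, and Gao [7] obtained the error bound $O(\sqrt{p/n}+\varepsilon)$ in the gaussian model; see also [2]. Chen and Tyler [4] derived the influence function of Tukey's median, which is bounded and nonzero. To our knowledge, the influence function of the DR has not been determined for $p\ge3$.

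One would expect the DR to behave like a median, moving a bounded amount toward each outlier. We will show that in multiple regression it often does not move at all.

**Definition 2.** The DR *ignores $G$ up to $\varepsilon_0$* if there is a $\kappa>0$ such that
$$\operatorname{rdepth}(\theta,H_\varepsilon)\le\operatorname{rdepth}(0,H_\varepsilon)-\kappa\min(|\theta|,1) \tag{2}$$
for all $\theta$ and all $0\le\varepsilon\le\varepsilon_0$. It *ignores* $G$ if this holds for some $\varepsilon_0>0$.

Under (2) the true fit is the only deepest fit, so the bias is exactly zero. To see how this can happen, note that a fit can be rotated in either direction, without crossing a given outlier, about hinges arbitrarily close to that outlier. To compete with the true fit, it must therefore balance the good mass about every hinge through the outlier. For $p=2$ this is one equation. For $p\ge3$ it is a continuum of equations, whose solvability is a strong restriction on $H$.

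Section 2 gives a criterion that separates zero bias from bias of order $\varepsilon$. Section 3 contains the main result: for $p\ge3$, and barring a Cauchy-type exception, tight one-sided clusters are ignored at almost every position. Section 4 determines the influence function. Section 5 treats contamination up to the breakdown value and finite samples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. A CRITERION FOR ZERO BIAS

For $u\ne0$ define
$$k_\theta(x)=2\int_0^{w^t\theta}h(x,y)\,dy,\qquad L_\theta(u)=\int\operatorname{sgn}(u^tw)\,k_\theta(x)\,dx,\qquad d(\theta)=\frac12\int|k_\theta(x)|\,dx .$$
Here $d(\theta)$ is the mass between $\theta$ and the true fit, which is the distance $d_H(\theta,0)$ of [15]. With $f(x)=h(x,0)$, put
$$N(u)=2\int|u^tw|\,f(x)\,dx,\qquad m(u)=2\int\operatorname{sgn}(u^tw)\,w\,f(x)\,dx .$$
Then $N$ is a norm with gradient $m$. The functions $L_\theta$ and $m$ are odd, continuous and constant along rays. For $\theta\ne0$,
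$$\max_u|L_\theta(u)|=L_\theta(\theta)=2d(\theta),\qquad \max_u|\theta^tm(u)|=\theta^tm(\theta)=N(\theta).$$
Finally, let
$$g_\theta(u)=1-2G\big((y-w^t\theta)\,u^tw\le0\big),\qquad \Psi(\theta)=1-2\operatorname{rdepth}(\theta,H_\varepsilon).$$
The deepest fits are the minimizers of $\Psi$. The first lemma collects basic facts of the kind used in [3, 15].

**Lemma 1.** (a) *As $\theta\to0$,*
$$\sup_u|L_\theta(u)-\theta^tm(u)|=o(|\theta|),\qquad 2d(\theta)=N(\theta)+o(|\theta|). \tag{3}$$
*Moreover $c\min(|\theta|,1)\le d(\theta)\le C|\theta|$ for some $c,C>0$, and $d(\theta)\to\frac12$ as $|\theta|\to\infty$.*

(b) *With the supremum taken over admissible $u$,*
$$\Psi(\theta)=\sup_u\{\varepsilon g_\theta(u)-(1-\varepsilon)L_\theta(u)\}, \tag{4}$$
$$\Psi(\theta)-\Psi(0)\ge2(1-\varepsilon)d(\theta)-2\varepsilon. \tag{5}$$

*Proof.* The supremum in (3) is at most
$$2|\theta|\int|w|\sup_{|y|\le|w||\theta|}|h(x,y)-h(x,0)|\,dx,$$
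and the integral tends to zero by (1). Condition (1) also gives $d(\theta)\le C|\theta|$. Along each ray $d$ increases to $\frac12$. Together with (3) this gives the lower bound, and Dini's theorem gives the limit at infinity.

Since the conditional median is zero, $H((y-w^t\theta)u^tw\le0)=\frac12(1+L_\theta(u))$, which yields (4). Almost every $u$ is admissible by Fubini's theorem, and $|g_\theta|\le1$. Hence $\Psi(\theta)\ge2(1-\varepsilon)d(\theta)-\varepsilon$ and $\Psi(0)\le\varepsilon$. ∎

In particular, all deepest fits are $O(\varepsilon)$ as $\varepsilon\downarrow0$.

We call $G$ *tame*, with constant $\lambda$, if $G(y(y-w^t\theta)\le0)\le\lambda|\theta|$ for all $\theta$. This holds with $\lambda=1/\eta$ when $G$ is concentrated on $\{|y|\ge\eta|w|\}$. It also holds when $G$ has a bounded density and bounded support. For tame $G$,
$$|g_\theta(u)-g_0(u)|\le2\lambda|\theta|. \tag{6}$$
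Let $g^*$ be the supremum of $g_0$ over admissible vectors. Let $M$ be the compact, nonempty set of all limits of admissible unit vectors $u_j$ with $g_0(u_j)\to g^*$. Thus $M$ describes the rotations that best avoid the outliers.

The next result is an analogue of the characterization and strong unicity theorems of Chebyshev approximation (see [5]).

**Theorem 1.** *Let $G$ be tame.*

(a) *If the convex hull of $m(M)$ contains a ball of radius $\sigma>0$ about the origin, then the DR ignores $G$. The constants $\varepsilon_0$ and $\kappa$ depend only on $H$, $\sigma$ and $\lambda$.*

(b) *If the convex hull of $m(M)$ does not contain the origin, then the bias has exact order $\varepsilon$. That is, there are $c,C>0$ such that for small $\varepsilon$ every deepest fit satisfies $c\varepsilon\le|\theta|\le C\varepsilon$.*

*Proof.* (a) We have $\Psi(0)=\varepsilon g^*$. By (4) and (6), every $u\in M$ gives
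$$\Psi(\theta)-\Psi(0)\ge-(1-\varepsilon)L_\theta(u)-2\varepsilon\lambda|\theta|. \tag{7}$$
Choose $u\in M$ with $-\theta^tm(u)\ge\sigma|\theta|$. By (3) there is a $\rho_0>0$ such that $-L_\theta(u)\ge\sigma|\theta|/2$ when $|\theta|\le\rho_0$. For $\varepsilon\le\min(\frac14,\sigma/(16\lambda))$ the right side of (7) is then at least $\sigma|\theta|/4$. For $|\theta|>\rho_0$ and small $\varepsilon$, use (5).

(b) Choose a unit vector $\xi$ and $c_1>0$ with $\xi^tm>c_1$ on $M$. By compactness there is an $\eta>0$ such that $g_0(u)\le g^*-\eta$ for all admissible $u$ with $\xi^tm(u)\le c_1$. Fix $t>0$ with $t\max|m|<\eta/2$. Treating the two kinds of $u$ separately in (4), we obtain
$$\Psi(t\varepsilon\xi)\le\Psi(0)-\varepsilon\min(c_1t,\eta/2)+o(\varepsilon).$$
On the other hand, (7) and Lemma 1(a) give $\Psi(\theta)\ge\Psi(0)-C|\theta|$ for all $\theta$. This proves the lower bound. The upper bound follows from (5). ∎

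For larger $\varepsilon$ we will use the following variant.

**Lemma 2.** *Let $\rho,\sigma>0$ and $S\subset\{(x,y):|y|>\rho|w|\}$. Let $U$ be a set of vectors $u$ with $y\,u^tw>0$ on $S$, and suppose that*
$$\sup_{u\in U}(-L_\theta(u))\ge\sigma|\theta|\qquad\text{for }|\theta|\le\rho. \tag{8}$$
*If $\varepsilon_0/(1-\varepsilon_0)<\gamma:=\min_{|\theta|=\rho}d(\theta)$, then the DR ignores every distribution on $S$ up to $\varepsilon_0$, with $\kappa$ depending only on $\sigma$, $\gamma$ and $\varepsilon_0$.*

*Proof.* For $|\theta|\le\rho$ and $u\in U$ we have $g_\theta(u)=1$, so $\Psi(\theta)-\Psi(0)\ge(1-\varepsilon)\sigma|\theta|$. For $|\theta|>\rho$ we have $d(\theta)\ge\gamma$, and (5) applies. ∎

## 3. BLIND POINTS

For a point $x$ write $w^\perp=\{u:u^tw=0\}$. The nonzero elements of $w^\perp$ represent the hinges through $x$.

**Definition 3.** A point $x\in\mathbb R^{p-1}$ is *blind* if the vectors $m(u)$ with $u\in w^\perp\setminus\{0\}$ span $\mathbb R^p$.

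The blind points form an open set because $m$ is continuous. For $p=2$ there are none.

**Corollary 1.** *If $x_0$ is blind, there is a $\delta>0$ such that the DR ignores every tame $G$ concentrated on $\{|x-x_0|\le\delta,\ y>0\}$ or on $\{|x-x_0|\le\delta,\ y<0\}$. The constants $\varepsilon_0$ and $\kappa$ depend on $G$ only through $\lambda$.*

*Proof.* Choose $u_1,\dots,u_p\in w_0^\perp$ such that the $m(u_i)$ form a basis. The origin is interior to the convex hull of the $m(\pm u_i)$. This remains true for the vectors $m(\pm u_i+tw_0)$ when $t>0$ is small. Each $u=\pm u_i+tw_0$ satisfies $u^tw>0$ on some ball $|x-x_0|\le\delta$. If $G$ lies over this ball with $y>0$, then $g_0(u)=1$, so $u/|u|\in M$. If $y<0$, use $-u$. Now apply Theorem 1(a). ∎

**Lemma 3.** *If $x$ is not blind, there is a unique vector $\tau=\tau(x)$ with $N(\tau)=1$ and*
$$\operatorname{sgn}(\tau^tm(u))=\operatorname{sgn}(u^tw)\qquad\text{for all }u\ne0. \tag{9}$$
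*It spans the orthogonal complement of $m(w^\perp\setminus\{0\})$.*

*Proof.* That complement meets $w^\perp$ only in $0$, since $\theta^tm(\theta)>0$ for $\theta\ne0$. It is therefore a line, and we take $\tau$ on it with $N(\tau)=1$ and $\tau^tw>0$. Write $u=u'+t\tau$ with $u'\in w^\perp$, so that $t$ has the sign of $u^tw$. If $u'=0$, then (9) is clear. Otherwise
$$\tau^tm(u'+t\tau)=2\int\tau^t\tilde w\,\operatorname{sgn}(u'^t\tilde w+t\,\tau^t\tilde w)\,f(\tilde x)\,d\tilde x$$
vanishes at $t=0$, and it is strictly increasing in $t$ because $f>0$. ∎

For a unit vector $e\in\mathbb R^{p-1}$, let $f_e(v)$ be the integral of $f$ over the hyperplane $e^tx=v$. We say that $f_e$ is *partly of Cauchy type* if it agrees, on a set of positive Lebesgue measure, with a function
$$c\,\{s^2+(v-v_0)^2\}^{-3/2},\qquad c,s>0. \tag{10}$$
This is the shape of a bivariate Cauchy density along a line.

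**Theorem 2.** *Let $p\ge3$, and suppose that at least one marginal $f_e$ is not partly of Cauchy type. Then the blind points form an open set whose complement has Lebesgue measure zero. In particular, the conclusion of Corollary 1 holds at almost every $x_0$.*

The hypothesis is very weak. When the errors are independent of $x$, the function $f$ is proportional to the density of $x$. It then suffices that a single regressor is, for instance, normal, logistic or Laplace, whatever the other regressors are.

Geometrically, $x$ fails to be blind exactly when the normed space $(\mathbb R^p,N)$ admits a projection of norm one onto $w^\perp$. By the Blaschke–Kakutani theorem (see [11]), in dimension at least three only euclidean norms admit such projections onto all hyperplanes. Versions for open sets of hyperplanes are in [9, 10]. Our proof follows the classical projective strategy described in [9]. We give it in full because the set of non-blind points need not have an interior.

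This also explains why the phenomenon is absent from the setting of [1]. With a known intercept, independent errors and elliptical regressors, the corresponding norm is euclidean.

## 4. INFLUENCE FUNCTION

Let $G$ be the point mass at $z=(x,y)$ with $y\ne0$, and let $D_\varepsilon$ be the set of deepest fits of $H_\varepsilon$. If $D_\varepsilon/\varepsilon$ converges in Hausdorff distance to a point or a segment as $\varepsilon\downarrow0$, we take its midpoint as the influence function $IF(z)$ (see [8]). This corresponds to the usual averaging of tied fits, as in [4]. We say that $x$ is *responsive* if, for each $y\ne0$, this limit is the segment from $0$ to $2\operatorname{sgn}(y)\tau(x)$. In that case
$$IF(z)=\operatorname{sgn}(y)\,\tau(x).$$

By equivariance, elliptical distributions reduce to spherical ones. For spherical $H$, let $r_0\in[0,\infty]$ be the largest radius such that the bivariate marginal density of $H$ equals a spherical Cauchy density
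$$\frac{s}{2\pi(s^2+v^2)^{3/2}}$$
at all distances $v<r_0$ from the origin. Thus $r_0=\infty$ for the Cauchy distribution, while $r_0=0$ for the gaussian and all other multivariate $t$ distributions.

**Theorem 3.** (a) *If $x$ is blind, then $D_\varepsilon=\{0\}$ for all small $\varepsilon$. Under the conditions of Theorem 2, therefore, $IF(z)=0$ for almost every $z$.*

(b) *If $p=2$, every $x$ is responsive, and $\tau(x)$ is a positive multiple of*
$$\Big(-\int\operatorname{sgn}(t-x)f(t)\,dt,\ \int t\operatorname{sgn}(t-x)f(t)\,dt\Big)^t .$$

(c) *Let $p\ge3$ and let $H$ be spherical with a decreasing generator. Every $x$ with $|x|>r_0$ is blind. Every $x$ with $0<|x|<r_0$ is responsive with $\tau(x)\propto(x^t,s^2)^t$, and $x=0$ is responsive with $\tau(0)\propto(0^t,1)^t$.*

At the gaussian distribution with $p\ge3$, the influence function thus vanishes whenever $x\ne0$. At the standard Cauchy distribution $N(u)=2|u|/\pi$, which gives $IF(z)=\frac\pi2\operatorname{sgn}(y)\,w/|w|$.

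To make (b) explicit, let $Z$ be standard normal with density $\phi$ and distribution function $\Phi$, and put
$$R(v)=\frac{2\Phi(v)-1}{2\phi(v)}=e^{v^2/2}\int_0^ve^{-t^2/2}\,dt .$$
At the bivariate standard gaussian distribution, the influence functions of the slope and intercept are
$$IF(z)=\frac{\operatorname{sgn}(y)}{2\phi(0)\,E|1+R(x)Z|}\begin{pmatrix}R(x)\\1\end{pmatrix}. \tag{11}$$

This differs from Theorem 3 of [15]. For $y>0$ and $x\downarrow0$, the slope component given there tends to $\pi/4$. By (b) it must tend to $0$, whichever deepest fit is selected. The derivation in [15] replaces the point mass by the average of two symmetric point masses. That step requires the derivative to be additive in $G$, which it is not. The results of [15] on consistency and breakdown are not affected.

## 5. CONTAMINATION UP TO THE BREAKDOWN VALUE

Theorem 2 does not say how wide or how heavy the cluster may be. For gaussian regressors we can answer both questions, with constants that do not depend on the dimension. For $r>0$ define
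$$\delta^*(r)=\sup\Big\{\delta\ge0:\ R(r-\delta)>\inf_{0<s\le1}R(rs+\delta)/s\Big\}.$$

**Theorem 4.** *Let $p\ge3$. Under $H$, let $x$ be standard gaussian, and let $y$ be independent of $x$ with distribution function $F$, median zero, and a bounded, continuous, positive density. Let $K$ be the ball $|x-x_0|\le\delta$, where $|x_0|=r>0$.*

(a) *Let $G$ be tame and concentrated on $K\times(0,\infty)$. If $\delta<\delta^*(r)$, the DR ignores $G$. If $\delta>\delta^*(r)$ and the $x$-marginal of $G$ has support $K$, the bias has exact order $\varepsilon$. Moreover $0<\delta^*(r)\le r/2$, and*
$$\delta^*(r)\ge\frac r2-\frac{\frac12+2\log r}{r}\qquad\text{for }r\ge1 .$$

(b) *For every $\varepsilon_0<\frac13$ there are constants $\rho$ and $c$, depending only on $F$ and $\varepsilon_0$, with the following property. If $r\ge2$ and*
$$0\le\delta\le\frac r2-\frac{c+2\log r}{r},$$
*then the DR ignores every distribution on $\{x\in K,\ y>\rho|w|\}$ up to $\varepsilon_0$. The constant $\kappa$ depends only on $F$, $\varepsilon_0$ and $r$.*

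Outliers below the hyperplane are covered by reflection. For general gaussian regressors, $r$ and $\delta$ are Mahalanobis distances. As an example, $\delta^*(5)>1.75$ for every $p\ge3$ and every such $F$.

The next result shows that rejection up to the breakdown value is typical in the semiparametric model, even for several clusters. Let $C_0$ be the Banach space of continuous functions on $\mathbb R^{p-1}$ that vanish at infinity. For $\chi\in C_0$, let $H^\chi$ have density proportional to $e^{\chi(x)}h(x,y)$. This reweights the regressors and leaves the law of $y$ given $x$ unchanged.

**Theorem 5.** *Let $p\ge3$ and let $|w|^{p+1}h(x,y)$ be bounded. For all $\chi$ in a dense $G_\delta$ subset of $C_0$, the following holds at $H^\chi$. Given $\varepsilon_0<\frac13$, affinely independent points $x_1,\dots,x_l$ with $l\le p-2$, and signs $s_1,\dots,s_l$, there are $\delta,\eta>0$ such that the DR ignores all distributions on*
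$$\bigcup_{j=1}^l\{|x-x_j|\le\delta,\ s_jy\ge\eta\}$$
*up to $\varepsilon_0$, with a common $\kappa$.*

These population results carry over to data.

**Corollary 2.** *Suppose that the DR ignores all distributions on a set $S$ up to $\varepsilon_0<\frac13$, with a common $\kappa$. Let a dataset of size $n$ consist of $n_0\ge(1-\varepsilon_0)n$ independent observations from $H$ and $n-n_0$ arbitrary points of $S$, which may depend on those observations. For each $t>0$, with probability at least $1-e^{-t}$, every deepest fit $T_n$ satisfies*
$$\min(|T_n|,1)\le\frac C\kappa\sqrt{\frac{p+t}{n}},$$
*where $C$ is an absolute constant.*

*Proof.* Let $G$ be the empirical distribution of the outliers and put $\varepsilon=1-n_0/n$. The events in Definition 1 are unions of two intersections of two halfspaces, so they form a class of VC dimension $O(p)$. By the VC and bounded difference inequalities [6], with probability at least $1-e^{-t}$ their frequencies among the good observations are all within $\Delta=C'\sqrt{(p+t)/n_0}$ of their probabilities.

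For $H_\varepsilon$, the probability in Definition 1 is continuous in $u$ on the open set of admissible vectors. Its infimum is therefore unchanged if the hinge must also avoid the good observations. Hence the sample depth is within $\Delta$ of the depth at $H_\varepsilon$, and (2) gives $\kappa\min(|T_n|,1)\le2\Delta$. ∎

The corollary applies to the sets in Theorems 4(b) and 5. It also applies to $\{|x-x_0|\le\delta,\ y\ge\eta\}$ for any $\eta>0$ in Corollary 1. For these contaminations the term $\varepsilon$ in the worst-case bound $\sqrt{p/n}+\varepsilon$ of [7] is absent, and the DR is $n^{1/2}$-consistent despite a fixed fraction of outliers.

## 6. CONCLUSIONS

The deepest regression reacts to outliers differently in simple and in multiple regression. For $p=2$ a point mass creates an arc of tied fits, whose first-order midpoint is the influence function. For $p\ge3$, under (1) and barring the Cauchy-type exception, the influence function vanishes almost everywhere, and light, tight, tame one-sided clusters cause no bias. For gaussian regressors with independent errors, clusters with large residuals are ignored up to the breakdown value. For remote clusters, the admissible radius is about half their distance from the center.

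These results concern particular contaminations and do not reduce the maximum bias. Theorem 4(a) shows that a wider cluster does produce a bias of order $\varepsilon$, so the bias of the DR cannot be found by integrating its influence function. We make no claim about the sensitivity functions studied in [15], which measure effects of order $1/n$, below the resolution of Corollary 2.

## APPENDIX

### Proof of Theorem 2

Suppose that the closed set $\Sigma$ of non-blind points has positive measure. We show that every $f_e$ is then partly of Cauchy type. The symbol $\parallel$ denotes proportionality.

*Step 1: $\tau$ preserves collinearity.* By (9), distinct points of $\Sigma$ have linearly independent vectors $\tau$. Suppose that three points of $\Sigma$ lie on a line. The vectors $u$ with $u^tw=0$ along that line form a subspace $E$ of dimension $p-2$. The orthogonal complement of $m(E\setminus\{0\})$ meets $E$ only in $0$, so it has dimension at most two. It contains the three vectors $\tau$, which are therefore linearly dependent.

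*Step 2: $\tau$ is projective on almost every hyperplane.* By Alexandrov's theorem [13, Theorem 13.51], the gradient of a differentiable convex function has a symmetric derivative almost everywhere. Call the hyperplane $\ell=\{x:u^tw=0\}$ *regular* if $m$ has such a derivative $N''(u)$ at $u$. By homogeneity, almost every hyperplane is regular.

For regular $\ell$ and $\theta$ not proportional to $u$,
$$\theta^tN''(u)\theta=\lim_{t\downarrow0}\frac4t\int_{\{0<-u^tw/\theta^tw<t\}}|\theta^tw|\,f(x)\,dx>0 .$$
Indeed, near a point of $\ell$ where $\theta^tw\ne0$, the domain contains a slab of thickness of order $t$ on which the integrand is bounded below. Since also $u^tm(u)>0$, the Hessian $B=N(u)N''(u)+m(u)m(u)^t$ of $N^2/2$ is positive definite.

For $x\in\Sigma\cap\ell$ the function $\tau(x)^tNm$ vanishes on $w^\perp$. Differentiating along $w^\perp$ at $u$ gives
$$\tau(x)\parallel B^{-1}w\qquad\text{for }x\in\Sigma\cap\ell. \tag{12}$$
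Euler's identity gives $Bu=N(u)m(u)$, so $B^{-1}$ maps $u^\perp$ onto $m(u)^\perp$.

*Step 3: $\tau$ is projective on a set of positive measure.* Consider configurations $(\ell,x_1,x_2,x_3)$ of a hyperplane and three non-collinear points off it, such that each line $x_ix_j$ meets $\ell$ in a point $x_{ij}$. Call a configuration *good* if $\ell$ is regular and all six points $x_i,x_{ij}$ lie in $\Sigma$.

Apply the continuity of translations in $L^1$ to the indicator of a compact subset of $\Sigma$ with positive measure. It follows that any six points of sufficiently small diameter are moved into $\Sigma$ by a set of translations of positive measure. The configurations whose six points have such a small diameter form a nonempty, open, translation invariant set. By Fubini's theorem, the good configurations thus have positive measure. We can therefore fix $(\ell,x_1,x_2)$ such that the set $\Sigma_1$ of points $x_3$ completing a good configuration has positive measure.

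Define a linear map $A$ by $A=B^{-1}$ on $u^\perp$ and $Aw_1=c\,\tau(x_1)$. By Step 1 and (12),
$$w_2=\alpha w_1+\beta w_{12},\qquad\tau(x_2)=\alpha'\tau(x_1)+\beta'Aw_{12},$$
where all four coefficients are nonzero. Hence $c\ne0$ can be chosen so that $Aw_2\parallel\tau(x_2)$. The map $A$ is invertible, because $\tau(x_1)\notin m(u)^\perp$ by (9).

For $x_3\in\Sigma_1$ and $i=1,2$, Step 1 and (12) give
$$\tau(x_3)\in\operatorname{span}(\tau(x_i),\tau(x_{i3}))=A\operatorname{span}(w_i,w_3).$$
Intersecting these two planes yields
$$\tau(x)\parallel Aw\qquad\text{for }x\in\Sigma_1. \tag{13}$$

*Step 4: $A$ is symmetric.* Call a hyperplane *rich* if it meets $\Sigma_1$ in a set of positive $(p-2)$-dimensional measure. By Fubini's theorem, the vectors $u$ whose hyperplane is rich and regular have positive measure.

Take such a $u$, with its own Hessian $B$. By (12) and (13), the vector $w$ is an eigenvector of $BA$ for a set of $x$ of positive measure in the hyperplane. One eigenspace of $BA$ must then contain $u^\perp$. So $A$ is a multiple of the symmetric matrix $B^{-1}$ on $u^\perp$, and
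$$(|u|^2I-uu^t)(A-A^t)(|u|^2I-uu^t)=0 .$$
This polynomial identity holds on a set of positive measure, hence for all $u$. Since $p\ge3$, any two vectors lie in some $u^\perp$, and therefore $A=A^t$.

*Step 5: conclusion.* Put $Q=A^{-1}$. For a rich hyperplane, (9) and (13) show that $Am(u)$ is orthogonal to $u^\perp$, so $m(u)\parallel Qu$. Since $u^tm(u)=N(u)$, this means that
$$(u^tQu)\,m(u)=N(u)\,Qu. \tag{14}$$

Fix a countable dense set of directions. By Fubini's theorem, for almost every $x\in\Sigma_1$ all hyperplanes through $x$ with these normal directions are rich. Let $\Sigma_2$ be a compact set of such points with positive measure. By continuity, (14) holds on all of $w^\perp\setminus\{0\}$ for each $x\in\Sigma_2$.

Equation (14) implies that $u^tQu\ne0$ and that the gradient of $N(u)^2/u^tQu$ vanishes. As $p\ge3$, the sets $w^\perp\setminus\{0\}$ are connected and any two of them intersect. Hence $N(u)^2/u^tQu$ is constant on their union over $x\in\Sigma_2$.

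Now fix any unit vector $e$ and put
$$n(v)=N(e,-v)=2\int|t-v|f_e(t)\,dt .$$
On the set $\{e^tx:x\in\Sigma_2\}$, which has positive measure, $n=\sqrt q$ for a polynomial $q(v)=q_0+q_1v+q_2v^2$. The first two derivatives of $n$ and $\sqrt q$ agree almost everywhere on this set, so there
$$4f_e=n''=(q_0q_2-q_1^2/4)\,q^{-3/2}.$$
Since $f_e>0$, we have $q_0q_2-q_1^2/4>0$. Thus $q$ is a positive quadratic, and $f_e$ has the form (10) on a set of positive measure. ∎

### Proof of Theorem 3

Part (a) follows from Corollary 1 and Theorem 2. For the other parts we may assume $y>0$.

For small $\varepsilon$, all fits with $d(\theta)\le\varepsilon/(1-\varepsilon)$ pass below $z$, and by (5) these include all deepest fits. For such fits $g_\theta(u)=\operatorname{sgn}(u^tw)$, so
$$\Psi(\theta)=\max\Big\{\varepsilon-(1-\varepsilon)\inf_{u^tw>0}L_\theta(u),\ -\varepsilon+(1-\varepsilon)\sup_{u^tw>0}L_\theta(u)\Big\}.$$
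The infimum is at most zero, because $L_\theta$ is continuous and odd on $w^\perp\setminus\{0\}$. Hence the minimum of $\Psi$ is $\Psi(0)=\varepsilon$. It is attained exactly when $0\le L_\theta(u)\le2\varepsilon/(1-\varepsilon)$ for all $u$ with $u^tw>0$.

We claim that $L_\theta\ge0$ on this halfspace if and only if $\theta$ belongs to
$$\mathcal Z=\{\theta:\ \theta^tw\ge0\text{ and }L_\theta=0\text{ on }w^\perp\setminus\{0\}\}.$$
Necessity follows from oddness and from $L_\theta(-\theta)<0$ for $\theta\ne0$. Conversely, a nonzero $\theta\in\mathcal Z$ has $\theta^tw>0$, because $L_\theta(\theta)>0$. The claim then follows since $L_\theta(u'+t\theta)$ is nondecreasing in $t$ for $u'\in w^\perp$. Therefore
$$D_\varepsilon=\{\theta\in\mathcal Z:\ d(\theta)\le\varepsilon/(1-\varepsilon)\}. \tag{15}$$

Suppose that $\mathcal Z$ contains a nonconstant continuous curve starting at $0$. By (3) and Lemma 3, $x$ is then not blind, and $\theta/N(\theta)\to\tau(x)$ as $\theta\to0$ in $\mathcal Z\setminus\{0\}$. Along the curve $N$ takes all small values. Thus (3) and (15) show that $x$ is responsive.

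(b) Consider the line with slope $b$ and height $t$ at $x$. Then $L_\theta(1,-x)$ is continuous in $(t,b)$, strictly increasing in $b$, and zero at $(0,0)$. For small $t\ge0$ it therefore has a unique zero $b(t)$, which depends continuously on $t$. This is the required curve. The stated vector is orthogonal to $m(1,-x)$, and its inner product with $w$ is $\int|t-x|f(t)\,dt>0$.

(c) Here $f_e(v)$ is the bivariate marginal density at distance $|v|$, which is continuous. The function $n(v)=N(e,-v)$ is even, does not depend on $e$, and has $n(0)=2/\pi$. Moreover
$$m(e,-v)=\big((n-vn')e^t,\,-n'\big)^t,\qquad n-vn'=4\int_{|v|}^\infty tf_e(t)\,dt>0,$$
and $n'(v)$ has the sign of $v$.

Suppose that $x\ne0$ is not blind, and write $\tau(x)=(b^t,a)^t$. Then $(n-vn')\,b^te=a\,n'$ at $v=e^tx$, for every unit vector $e$. Taking $e\perp x$ shows that $b=\beta x$. Since $p\ge3$, all values $|v|\le|x|$ occur, and for these
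$$\beta v\,(n-vn')=a\,n'.$$
Thus $\beta\ne0$, the ratio $s^2=a/\beta$ is positive, and $n'/n=v/(s^2+v^2)$. This gives $n(v)=\frac2\pi\sqrt{1+v^2/s^2}$. So $f_e=n''/4$ is the Cauchy density for $|v|<|x|$, which means that $|x|\le r_0$.

Now let $0<|x|<r_0$. We show that $\theta=(b^t,a)^t=t(x^t,s^2)^t$ lies in $\mathcal Z$ for small $t>0$. Let $e$ be a unit vector and $v=e^tx$. With $(X,Y)$ distributed as $H$,
$$-L_\theta(e,-v)=E[\operatorname{sgn}(Y-b^tX-a)\operatorname{sgn}(e^tX-v)]. \tag{16}$$
A spherical Cauchy vector of scale $s$ has the form $s(Z_x,Z_y)/Z_0$, with independent standard normal coordinates. For this vector, (16) is the expected product of the signs of two centered gaussian variables with covariance $av/s^2-b^te=0$, so it vanishes.

For $H$ itself, (16) involves only a bivariate marginal and two lines in its plane. For small $t$, uniformly in $e$, these lines cross inside the disc of radius $r_0$. On any centered circle that encloses the crossing point, two opposite arcs add up to twice the angle between the lines. The average product of signs is therefore the same on all such circles. The two marginals agree on the disc and have equal mass outside it, so (16) also vanishes for $H$.

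Finally, for $x=0$ the fits $(0^t,a)^t$ with $a\ge0$ lie in $\mathcal Z$ by symmetry. ∎

### Proof of Theorem 4

The function $R$ is odd and increasing, and it is strictly convex on $[0,\infty)$. For $r\ge1$ put $v_1=r-\delta$ and $v_2=\delta+1/r$. If $0\le\delta\le r/2-(c+2\log r)/r$ with $c\ge\frac12$, then $v_1-v_2\ge(2c-1+4\log r)/r$ and $v_1+v_2\ge r$. Hence
$$\frac{R(v_1)}{R(v_2)}\ge e^{(v_1^2-v_2^2)/2}\ge e^{c-1/2}r^2. \tag{17}$$

(a) Put $I(\delta)=\inf_{0<s\le1}R(rs+\delta)/s$, which is at least $r$. The difference $R(r-\delta)-I(\delta)$ is strictly decreasing in $\delta$. It is positive for small $\delta$, since $R(r)>2R(r/2)$. It is at most zero at $\delta=r/2$, since $I(\delta)\ge R(\delta)$. So $0<\delta^*\le r/2$, and the difference is positive below $\delta^*$ and negative above it. The lower bound on $\delta^*$ follows by taking $s=r^{-2}$ and letting $c\downarrow\frac12$ in (17).

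Let $\Gamma$ be the set of unit vectors with $u^tw\ge0$ on $K$. It consists of $(0^t,1)^t$ and the directions $(e,-v)$ with $|e|=1$ and $v\le e^tx_0-\delta$. Vectors with $u^tw>0$ on $K$ have $g_0(u)=1$, so $\Gamma\subset M$. If the $x$-marginal of $G$ has support $K$, then $g_0$ is bounded away from $1$ near any $u\notin\Gamma$, so $M=\Gamma$. Direct integration gives
$$m(e,-v)=4F'(0)\phi(v)\,(e^t,-R(v))^t .$$

Suppose that the origin is not interior to the convex hull of $m(\Gamma)$. Then some $\theta=(b^t,a)^t\ne0$ has $\theta^tm\ge0$ on $\Gamma$. This means that $a\ge0$ and $b^te\ge aR(e^tx_0-\delta)$ for all unit $e$. The case $a=0$ would force $b=0$, so we may take $a=1$. Put $\beta=b^tx_0/r$, and average the inequalities for $e$ and its mirror image in the axis through $x_0$. Since $p\ge3$, we obtain
$$\beta t\ge R(rt-\delta)\qquad\text{for all }-1\le t\le1. \tag{18}$$
Hence $R(r-\delta)\le\beta\le I(\delta)$. This is impossible for $\delta<\delta^*$, so in that case Theorem 1(a) applies.

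If $\delta>\delta^*$, choose $\beta$ with $\max(R(r-\delta),0)<\beta<I(\delta)$. Then (18) is strict for $t\le0$. It is also strict for $t>0$, because convexity gives $R(rt-\delta)\le t\max(R(r-\delta),0)$. Thus $\theta=(\beta x_0^t/r,1)^t$ has $\theta^tm>0$ on $\Gamma$, and Theorem 1(b) applies.

(b) For $\theta=(b^t,a)^t$ we have $d(\theta)=E|F(a+|b|Z)-\frac12|$. We can therefore choose $\rho$, independently of $p$, with $\min_{|\theta|=\rho}d(\theta)>\varepsilon_0/(1-\varepsilon_0)$. Put
$$c_1=\sup F',\qquad c_0=\min_{|\alpha|\le2\rho,\ 0\le\nu\le\rho}EF'(\alpha+\nu Z)>0,\qquad c=1+\log(c_1/c_0).$$
We may assume that $\delta$ has its largest permitted value. With $s=r^{-2}$ and $R_i=R(v_i)$, inequality (17) gives
$$sc_0/R_2>c_1/R_1. \tag{19}$$
By Lemma 2, it suffices to prove (8) for $U=\{u:u^tw>0\text{ on }K\}$.

Plackett's identity [12] states that the derivative of a bivariate normal quadrant probability with respect to the covariance is the density at the corner. Apply it to $(b^tx,e^tx)$ conditionally on $y$, and integrate from covariance zero. With $\mu=E[2F(a+b^tx)-1]$ this gives
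$$L_\theta(e,-v)=2\phi(v)\{2J(b^te,v)-\mu R(v)\},$$
where
$$J(\beta,v)=\int_0^\beta EF'\big(a+tv+\sqrt{|b|^2-t^2}\,Z\big)\,dt .$$
Below, constants depend only on $F$, $\varepsilon_0$ and $r$. For $|\theta|\le\rho$ and $0\le v\le r$, the integrand of $J$ lies between two positive constants.

Fix $|\theta|\le\rho$ and let $\Lambda=\max(0,\sup_U(-L_\theta))$. Write $b=\beta e_1+\zeta e_2$, where $e_1=x_0/r$, $e_2$ is a unit vector orthogonal to $e_1$, and $\zeta\ge0$. Put
$$e=se_1+\sqrt{1-s^2}\,e_2,\qquad J_1=J(\beta,v_1),\qquad J_2=J(b^te,v_2).$$
The vectors $(0,1)$, $(e_1,-v_1)$ and $(-e,v_2)$ lie in the closure of $U$. They give, in this order,
$$-\mu\le\Lambda,\qquad\mu-2J_1/R_1\le C\Lambda,\qquad2J_2/R_2-\mu\le C\Lambda. \tag{20}$$

Adding the first two inequalities shows that $\beta\ge-C\Lambda$. If $\beta>0$, then $J_1\le c_1\beta$. In that case also $J_2\ge J(s\beta,v_2)\ge c_0s\beta$, because $sv_2\le1$. Adding the last two inequalities of (20) and using (19) then gives $\beta\le C\Lambda$. So $|\beta|\le C\Lambda$ in all cases.

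The first two inequalities now give $|\mu|\le C\Lambda$. The third gives $b^te\le C\Lambda$, and hence $\zeta\le C\Lambda$. Finally $|2F(a)-1|\le|\mu|+2c_1|b|$, so $|a|\le C\Lambda$. Thus $|\theta|\le C\Lambda$, which is (8). ∎

### Proof of Theorem 5

For $i\ge1$ let $\Theta_i=\{1/i\le|\theta|\le i\}$, with the kernel $k_\theta$ of Section 2. Let $\Theta_0$ be the unit sphere, with $k_\theta$ replaced by $2\theta^tw\,f(x)$. Let $O_i$ be the set of $\chi\in C_0$ for which
$$u\mapsto\int\operatorname{sgn}(u^tw)\,k_\theta(x)\,e^{\chi(x)}\,dx \tag{21}$$
does not vanish identically on $E\setminus\{0\}$, for any $\theta\in\Theta_i$ and any two-dimensional subspace $E$. By compactness $O_i$ is open. We show that it is dense.

First, (21) is Lipschitz in $\theta$ by (1). It is also Lipschitz in $u$ on the unit sphere. Indeed $|k_\theta|\le C|w|^{-p}$, and the map $x\mapsto w/|w|$ carries $|w|^{-p}dx$ to surface measure on a hemisphere. Both statements remain true when the integrand is multiplied by a bounded function of $x$.

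Fix $\chi$ and a pair $(\theta,E)$. Choose $3p$ vectors $u_j\in E$ that define distinct hyperplanes in $\mathbb R^{p-1}$. The functions $\operatorname{sgn}(u_j^tw)k_\theta e^\chi$ are linearly independent, since the signs jump across different hyperplanes and $k_\theta\ne0$ almost everywhere. Hence there are $3p$ continuous functions $\chi_\nu$ of compact support whose integrals against them form an invertible matrix. The matrix remains invertible on a compact neighborhood of $(\theta,E)$, if each $u_j$ is replaced by its projection on the nearby subspace.

Cover the compact set of pairs by finitely many such neighborhoods. Using all their functions $\chi_\nu$, consider the weights $e^\chi(1+\sum_\nu t_\nu\chi_\nu)$. Take one neighborhood and fix the coefficients $t_\nu$ that belong to the others. If (21), with the new weight, vanishes on $E$ for a pair in this neighborhood, then the remaining $3p$ coefficients are determined as a locally Lipschitz function of $(\theta,E)$. These pairs have dimension at most $p+2(p-2)<3p$, so the image of that function is a null set.

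By Fubini's theorem, almost every small vector $(t_\nu)$ therefore gives a weight $e^{\chi'}$ with $\chi'\in O_i$. So $O_i$ is dense, and by Baire's theorem $\bigcap_iO_i$ is a dense $G_\delta$ set.

Take $\chi$ in this set, and let $L$, $m$ and $d$ now refer to $H^\chi$, which also satisfies (1). Choose $\rho$ with $\min_{|\theta|=\rho}d(\theta)>\varepsilon_0/(1-\varepsilon_0)$. The vectors $w_1,\dots,w_l$ are linearly independent and $l\le p-2$. So there is a two-dimensional subspace $E$ orthogonal to all of them, and a vector $u_0$ with $s_ju_0^tw_j>0$ for all $j$.

Since $\chi\in O_0$, the set $m(E\setminus\{0\})$ spans $\mathbb R^p$. As in Corollary 1, there are finitely many vectors $u+tu_0$, with $u\in E$ and $t>0$, whose images under $m$ have the origin interior to their convex hull. By (3), these vectors satisfy the inequality in (8) on some ball $|\theta|\le\rho_0$.

For each $\theta$ with $\rho_0\le|\theta|\le\rho$ there is a $u\in E$ with $L_\theta(u)<0$, and then $L_\theta(u+tu_0)<0$ for small $t>0$. By compactness, finitely many such vectors suffice for this annulus. We thus obtain a finite set $U$ that satisfies (8), and whose elements have $s_ju^tw_j>0$ for all $j$. Choose $\delta$ so that these inequalities persist on the balls $|x-x_j|\le\delta$, and choose $\eta$ larger than $\rho|w|$ on these balls. Lemma 2 completes the proof. ∎

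## REFERENCES

1. J. Adrover, R. Maronna, and V. Yohai, Relationships between maximum depth and projection regression estimates, *J. Statist. Plann. Inference* **105** (2002), 363–375.
2. J. G. Adrover and M. Ruiz, Bias robustness of depth estimators in multivariate settings, arXiv:2505.07383, 2025.
3. Z.-D. Bai and X. He, Asymptotic distributions of the maximal depth estimators for regression and multivariate location, *Ann. Statist.* **27** (1999), 1616–1637.
4. Z. Chen and D. E. Tyler, The influence function and maximum bias of Tukey's median, *Ann. Statist.* **30** (2002), 1737–1759.
5. E. W. Cheney, "Introduction to Approximation Theory," McGraw-Hill, New York, 1966.
6. L. Devroye and G. Lugosi, "Combinatorial Methods in Density Estimation," Springer, New York, 2001.
7. C. Gao, Robust regression via multivariate regression depth, *Bernoulli* **26** (2020), 1139–1170.
8. F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw, and W. A. Stahel, "Robust Statistics: The Approach Based on Influence Functions," Wiley, New York, 1986.
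9. S. Ivanov, D. Mamaev, and A. Nordskova, Local Blaschke–Kakutani ellipsoid characterization and Banach's isometric subspaces problem, arXiv:2311.12231, 2023.
10. J. Jerónimo-Castro, L. Montejano, and E. Morales-Amaya, Flat grazes of convex bodies and local characterization of quadrics, arXiv:2503.00212, 2025.
11. S. Kakutani, Some characterizations of Euclidean space, *Japan. J. Math.* **16** (1939), 93–97.
12. R. L. Plackett, A reduction formula for normal multivariate integrals, *Biometrika* **41** (1954), 351–360.
13. R. T. Rockafellar and R. J.-B. Wets, "Variational Analysis," Springer, Berlin, 1998.
14. P. J. Rousseeuw and M. Hubert, Regression depth, *J. Amer. Statist. Assoc.* **94** (1999), 388–402.
15. S. Van Aelst and P. J. Rousseeuw, Robustness of deepest regression, *J. Multivariate Anal.* **73** (2000), 82–106.
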